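# Lattice width in the equality case of the facet bound for maximal S-free sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Wolsey showed that the number of facets and the order of a maximal $S$-free polyhedron in $\mathbb R^m$ add up to at most $2^m$. When equality holds, their proof singles out $2^m$ integer points, which are the vertices of a polytope containing no other integer point. For $m\le 3$ these points lie on two adjacent lattice hyperplanes. We show that they can have lattice width $m-2$ for every $m\ge4$, and width at least $\big(\tfrac{1+\sqrt2}{2}-o(1)\big)m$ as $m$ grows. This is best possible up to a polylogarithmic factor. If only $(1-o(1))2^m$ vertices are required, we reach width $(2-o(1))m$. The main tool turns maximal lattice-free polytopes into empty lattice polytopes of higher dimension, with an arbitrarily small loss in the ratio of width to dimension.

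## 1 Introduction

Cutting planes from $m$ rows of a simplex tableau are generated by lattice-free convex sets, that is, convex sets with no integer point in their interior. By the theorem of Doignon [7], Bell [4] and Scarf [14], the maximal ones have at most $2^m$ facets. If the basic variables are also required to lie in a polyhedron, then $\mathbb Z^m$ is replaced by a subset $S$, and the cuts come from maximal $S$-free convex sets; see Dey and Wolsey [6] and Basu et al. [2]. Dey and Wolsey refined the facet bound by counting the constraints on which a cut depends. We begin with their terminology.

**Definition 1.1 (Order and Completion)** *Let $P=\{x\in\mathbb R^m \mid (a^j)^Tx\le b^j,\ 1\le j\le c\}$ have integer data, and let $S=P\cap\mathbb Z^m$ be full-dimensional. Let $K$ be a full-dimensional polyhedron with $k$ facets that is maximal among the convex sets having no point of $S$ in their interior.*

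1. *A set $\mathcal J\subseteq\{1,\dots,c\}$ is critical if it is minimal with the property that every integer point of $\operatorname{int}(K)$ violates a constraint in $\mathcal J$. The order $t$ of $K$ is the largest size of a critical set.*
2. *A completion of $K$ is a maximal lattice-free polyhedron with $k+t$ facets of the form*
$$\tilde K=K\cap\{x\mid (a^j)^Tx\le \hat b^j,\ j\in\mathcal J\},$$
*where $\mathcal J$ is a critical set of size $t$ and $\hat b^j>b^j$.*

Lemma 3.1 of [6] produces a completion, and the bound $k+t\le 2^m$ follows. This paper concerns the case $k+t=2^m$. In that case we call $\tilde K\cap\mathbb Z^m$ a *contact set*. It contains $K\cap S$, and it consists of exactly one point from each facet of $\tilde K$ (Proposition 2.1).

The two-row classification in [6] passes through this case. There $\tilde K$ is a quadrilateral, and the contact set is the vertex set of a parallelogram of area one. To describe higher dimensions, define the *lattice width* of a set $X\subseteq\mathbb R^m$ by
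$$w(X,u)=\sup_{x,x'\in X}u^T(x-x'),\qquad w(X)=\inf_{u\in\mathbb Z^m\setminus\{0\}}w(X,u).$$
A lattice polytope is *empty* if its vertices are its only integer points. Howe proved that every empty three-dimensional polytope has width one (see Scarf [15]), so contact sets have width one for $m\le3$. The standard example in higher dimension, $\{0,1\}^m$, also has width one.

Empty polytopes with few vertices can be wide. Kantor [10] proved that there are empty simplices of linear width, and Sebő [16] gave explicit ones of width $m-2$. The widest empty polytopes that we know of in the literature are the simplices of Doolittle et al. [8], of width about $1.1346\,m$.

More is known for general lattice-free sets. Let $\operatorname{Flt}(m)$ be the supremum of the widths of full-dimensional lattice-free convex sets in $\mathbb R^m$. Mayrhofer et al. [12] showed that $\operatorname{Flt}(m)\ge 2m-O(\sqrt m)$, and Reis and Rothvoss [13] showed that $\operatorname{Flt}(m)=O(m\log^3m)$. Codenotti and Santos [5] used direct sums to obtain wide lattice-free polytopes with integer vertices, but those polytopes have further integer points on their boundary.

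A contact set must represent every class of $\mathbb Z^m$ modulo $2$ and still span an empty polytope. We ask how much this restricts its width.

1. *Does width one persist beyond three rows?* It fails for every $m\ge4$. Section 3 gives an explicit contact set of width $m-2$, which occurs with every order $t\le 2^m-m-1$.

2. *Are contact sets necessarily thinner than the widest completions?* In Section 4 we show that, asymptotically, they are not. The same argument shows that the largest width of an empty polytope in $\mathbb R^m$, divided by $m$, tends to $\sup_d\operatorname{Flt}(d)/d$, which is at least $2$.

3. *Can a contact set be wider than its dimension?* In Section 5 we obtain width at least $\big(\tfrac{1+\sqrt2}{2}-o(1)\big)m\approx1.207\,m$. So empty polytopes with the largest possible number of vertices can be wider than the simplices of [8]. By [13], this is within a factor $O(\log^3m)$ of the maximum. We do not determine the exact growth rate.

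4. *What happens just below equality?* Section 5 also gives empty polytopes with $(1-o(1))2^m$ vertices and width at least $(2-o(1))m$. This matches the leading term obtained in [12] for unrestricted lattice-free sets.

The smallest new case can be written down in one line.

**Example 1.1** *Let $X$ be obtained from $\{0,1\}^4$ by replacing the four unit vectors with*
$$(2,1,0,0),\quad(0,2,1,0),\quad(0,0,2,1),\quad(1,0,0,2).$$
*The results of Section 3 give the following.*

- *The $16$ points of $X$ are the vertices of an empty polytope of width $2$.*
- *For each $0\le t\le 11$, the set $X$ is a contact set of a maximal $S$-free polyhedron with $16-t$ facets and order $t$, for a suitable $P$.*
- *For $t=0$ the associated cut can have infinite split rank. This does not happen with $2^m$ facets when $m\le3$.*

## 2 Contact Sets and Empty Configurations

**Definition 2.1 (Empty and Complete Configurations)** *An empty configuration is the vertex set of an empty lattice polytope. An empty configuration in $\mathbb Z^m$ is complete if it has $2^m$ points. A finite set $Y$ carries a point $y$ if $y$ is a convex combination of the points of $Y$ with all coefficients positive.*

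**Observation 2.1** *Let $X,Y\subset\mathbb Z^m$ be finite and nonempty.*

1. *$X$ is an empty configuration if and only if every subset of $X$ that carries an integer point is a singleton.*
2. *Suppose that $Y$ carries an integer point. If an affine function with integer coefficients maps $Y$ into a pair of consecutive integers, then it is constant on $Y$.*
3. *The points of an empty configuration are distinct modulo $2$, and at most $2^{m-1}$ of them lie on any hyperplane. In particular, a complete configuration is full-dimensional.*

**Proof:** Part (1.) restates the definition. For (2.), a nonconstant function would take a fractional value at the integer point. For (3.), two distinct points that agree modulo $2$ carry their integer midpoint. The same argument applies inside the lattice of any rational hyperplane. $\square$

We use the following theorem of Lovász [11]; see [1] for a proof. A full-dimensional lattice-free convex set is maximal if and only if it is a polyhedron with an integer point in the relative interior of each facet. Every such set is unimodularly equivalent to $Q\times\mathbb R^{m-d}$ for a maximal lattice-free polytope $Q\subset\mathbb R^d$. Similarly, a full-dimensional $S$-free polyhedron with a point of $S$ in the relative interior of each facet is maximal [6, proof of Proposition 6.3].

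The next proposition is a form of the parity argument behind the bound $2^m$.

**Proposition 2.1 (Contact $\Leftrightarrow$ Complete)**

1. *If $L\subset\mathbb R^m$ is a maximal lattice-free polyhedron with $2^m$ facets, then $L$ is bounded and $L\cap\mathbb Z^m$ is a complete configuration.*
2. *Let $X\subset\mathbb Z^m$ be complete, and let $T\subset X$ be such that $X\setminus T$ is full-dimensional. Then there exist $P$ and a rational maximal $S$-free polyhedron $K$ with $2^m-|T|$ facets and order $|T|$, such that $X$ is a contact set of $K$ and $K\cap S=X\setminus T$.*

**Proof:**

1. Choose an integer point in the relative interior of each facet, and let $X$ be the set of these points. The midpoint of any two of them is interior to $L$. Hence they are distinct modulo $2$, and every class is represented.

   Suppose that $z\in L\cap\mathbb Z^m$ is not in $X$, and take $v\in X$ congruent to $z$. The integer point $(z+v)/2$ is not interior, so it lies in the relative interior of the facet containing $v$. So does the first integer point $v'\ne v$ on the segment from $v$ to $z$. Since $v'-v$ is primitive, $v'$ is congruent to a point of $X$ on another facet. Their midpoint is an interior integer point, a contradiction.

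   Thus $L\cap\mathbb Z^m=X$. Each point of $X$ is the only one on its facet, so it is a vertex of $\operatorname{conv}(X)$. Since $X$ is finite, Lovász's theorem shows that $L$ is bounded.

2. For each $v\in X$ choose $a^v\in\mathbb Z^m$ such that $v$ is the unique maximizer of $(a^v)^Tx$ over $X$. Let
$$L=\{x\mid (a^v)^T(x-v)\le0\ \ \forall v\in X\}.$$
   Each $v$ lies in the relative interior of its own facet of $L$.

   Suppose that $L$ has interior integer points, and choose one, $z$, nearest to $\operatorname{conv}(X)$. Its distance is positive because $X$ is an empty configuration on the boundary of $L$. Take $v\in X$ congruent to $z$. Then $(z+v)/2$ is an interior integer point at no more than half that distance, a contradiction. So $L$ is maximal lattice-free, and $L\cap\mathbb Z^m=X$ by (1.).

   Now set
$$P=\{x\mid (a^v)^T(x-v)\le-1\ \ \forall v\in T\},\qquad K=\{x\mid (a^v)^T(x-v)\le0\ \ \forall v\in X\setminus T\}.$$
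   Then $P\cap\operatorname{int}(K)\subseteq\operatorname{int}(L)$ and $K\cap S=X\setminus T$, so $K$ is maximal $S$-free. Each $v\in T$ is interior to $K$ and violates only its own constraint of $P$. Hence the order is $|T|$, and $L$ is a completion. $\square$

Thus every complete configuration is a contact set for every order $0\le t\le2^m-m-1$. The following lemma raises the dimension of a configuration without reducing its width.

**Lemma 2.1 (Padding)** *If $X\subset\mathbb Z^m$ is an empty configuration with $|X|\ge m+2$, then there is an empty configuration $X'\subset\mathbb Z^{m+1}$ with $|X'|=2|X|$ and $w(X')\ge w(X)$.*

**Proof:** Some $x^0\in X$ is an affine combination $\sum_{x\ne x^0}\alpha_xx$ of the other points. Choose an integer $M\ge\|\alpha\|_1w(X)$. Put $h(x^0)=M$, put $h(x)=0$ otherwise, and let
$$X'=\{(x,h(x)+e)\mid x\in X,\ e\in\{0,1\}\}.$$
If a subset of $X'$ carries an integer point, then its projection to $\mathbb Z^m$ is a singleton. By Observation 2.1(2.), the subset itself is a singleton.

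Directions $(u,0)$ give width at least $w(X)$. For a direction $(u,u_0)$ with $u_0\neq0$, let $\phi(x)=u^Tx+u_0h(x)$. Then $\sum_{x\ne x^0}\alpha_x(\phi(x^0)-\phi(x))=u_0M$, so the width in this direction is at least $M/\|\alpha\|_1\ge w(X)$. $\square$

## 3 Construction of a Contact Set of Width $m-2$

We slide $m$ edges of the unit cube along their own lines. Indices in this section are taken modulo $m$.

**Construction 3.1 (Sliding Edges)** *Let $m\ge4$. For each $i$ put*
$$E_i=\{e_{i+1},\ e_{i+1}+e_i\},\qquad E_i'=E_i+(m-3)e_i,$$
*and define*
$$X_m=\Big(\{0,1\}^m\setminus\bigcup_iE_i\Big)\cup\bigcup_iE_i'.$$

The origin and the points $p^i=e_{i+1}+(m-2)e_i$ belong to $X_m$. They are the vertices of Sebő's simplex [16]. The new point is that this simplex extends to an empty polytope with $2^m$ vertices.

**Theorem 3.1** *For $m\ge4$, the set $X_m$ is a complete configuration of width $m-2$. For every $0\le t\le2^m-m-1$, there exist $P$ and a maximal $S$-free polyhedron $K$ with $2^m-t$ facets and order $t$ such that $w(K\cap S)=m-2$.*

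**Proof:** The sets $E_i$ are disjoint, and $E_i'$ represents the same two classes modulo $2$ as $E_i$. Hence $|X_m|=2^m$.

*Claim 1: $X_m$ is an empty configuration.* Let $Y\subseteq X_m$ carry an integer point $y$, and let $I=\{i\mid Y\cap E_i'\ne\emptyset\}$. For $j\notin I$, the coordinate $x_j$ takes values in $\{0,1\}$ on $Y$, so it is constant on $Y$. If $I=\emptyset$, we are done.

Suppose that $I$ contains every index. All points of $X_m$ are nonnegative, and $x_{i+1}=1$ on $E_i'$. So every coordinate of $y$ is positive, and $\sum_jy_j\ge m$. But the all-ones vector is the only point of $X_m$ with coordinate sum at least $m$. Hence $Y$ consists of that vector alone, which contradicts $I\ne\emptyset$.

In the remaining case there is an $i\in I$ with $i+1\notin I$. Then $x_{i+1}=1$ throughout $Y$. The points of $E_j'$ are supported in $\{j,j+1\}$, so $I=\{i\}$. All coordinates other than $x_i$ are therefore constant on $Y$, and $Y$ lies on the line $e_{i+1}+\mathbb Re_i$. Since $E_i$ was removed, $Y\subseteq E_i'$. Observation 2.1(2.) now shows that $Y$ is a singleton.

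*Claim 2: The set $V=\{0,p^1,\dots,p^m\}$ has width at least $m-2$.* Let $u\ne0$ be integral. If $u\ge0$, choose $i$ with $u_i>0$; then $u^Tp^i\ge m-2$. The case $u\le0$ is symmetric. Otherwise let $u_i>0$ and $u_j<0$ be the largest and smallest entries of $u$. Then
$$u^T(p^i-p^j)\ge(m-3)(u_i-u_j)\ge2(m-3)\ge m-2.$$

Since $w(X_m,e_1)=m-2$, every set between $V$ and $X_m$ has width exactly $m-2$, and in particular is full-dimensional. Apply Proposition 2.1 with any $T\subseteq X_m\setminus V$ of size $t$. $\square$

This has a consequence for split rank. Let $L$ be a rational lattice-free polytope with vertices $v^1,\dots,v^n$, and let $f$ be a rational interior point. The *cut of $L$* is the inequality $\sum_jy_j\ge1$ for the set
$$\Big\{(x,y)\in\mathbb Z^m\times\mathbb R^n_+\ \Big|\ x=f+\sum_j(v^j-f)y_j\Big\}.$$
Basu, Cornuéjols and Margot [3] proved that this cut has finite split rank if and only if the following holds. For each face of $\operatorname{conv}(L\cap\mathbb Z^m)$ that is not contained in a facet of $L$, the integer points of the face lie on two adjacent lattice hyperplanes and meet both.

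**Corollary 3.1** *The cuts of all rational maximal lattice-free polytopes in $\mathbb R^m$ with $2^m$ facets have finite split rank if and only if $m\le3$.*

**Proof:** For $m\le3$, the faces in question are empty polytopes of dimension one, two or three. Each has width one in the lattice of its affine hull, and an integer-valued affine function on that lattice extends to $\mathbb Z^m$. For $m\ge4$, take $L$ with $L\cap\mathbb Z^m=X_m$. The condition fails for $\operatorname{conv}(X_m)$ itself. $\square$

## 4 From Lattice-free Polytopes to Empty Configurations

To go beyond width $m$, we start from a wide lattice-free polytope $Q$ containing a configuration $X$, which may itself be thin. Codenotti and Santos [5] observed that a suitably dilated direct sum of $\ell$ copies of $Q$ is lattice-free and has width $\ell\,w(Q)$. We move a few fibers of the product $X^\ell$ until its convex hull contains an approximate copy of that direct sum. The fibers are chosen at random, as in the construction of list-decodable codes.

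**Theorem 4.1 (Transfer)** *Let $Q\subset\mathbb R^d$ be a full-dimensional lattice-free polytope with at most $q$ vertices and at most $q$ facets. Let $X\subset Q$ be an empty configuration with $N$ points whose centroid $o$ is interior to $Q$. For each facet $F$, let $g_F$ be the affine function that vanishes on $F$ and equals $1$ at $o$. Let $R$ be an upper bound on the values of all $g_F$ on $X$ and on all the norms $\|\nabla g_F\|_1$. If*
$$0<\epsilon\le\tfrac14\qquad\text{and}\qquad\ell\ge2(R/\epsilon)^3\ln(2qN),$$
*then there is an empty configuration $Z\subset\mathbb Z^{d\ell}$ with $|Z|=N^\ell$ and $w(Z)\ge(1-4\epsilon)\,\ell\,w(Q)$.*

**Proof:** We have $q,N\ge2$ and $R\ge1$. Put $\delta=\epsilon/R\le\frac14$. The bound on $\ell$ gives $\epsilon\ell\ge2R$. We write points of $\mathbb R^{d\ell}$ in blocks $x=(x_1,\dots,x_\ell)$, with $x_j\in\mathbb R^d$.

Fix a permutation of $X$ consisting of a single cycle. For each index $i\le\ell$ and each vertex $v$ of $Q$, draw a word of $X^\ell$ uniformly and independently. Applying the powers of the permutation to all its letters simultaneously gives $N$ words, which we call the *sites of type $(i,v)$*. Each site is uniformly distributed on $X^\ell$.

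Given a sequence of facets $F_1,\dots,F_\ell$, call an index $i$ *bad* if some site $\sigma$ of some type $(i,v)$ satisfies
$$\sum_{j=1}^\ell g_{F_j}(\sigma_j)\le(1-\epsilon)\ell.$$

*Claim 1: The sites can be chosen so that (a) any two of them differ in more than $\ell/4$ positions, and (b) every sequence of facets has fewer than $\delta\ell$ bad indices.*

We use Hoeffding's inequality [9]: a sum of $\ell$ independent variables in $[0,B]$ falls at least $a$ below its mean with probability at most $\exp(-2a^2/(\ell B^2))$.

Two sites of the same type differ everywhere. Two sites of different types differ in each position independently, with probability at least $\frac12$. Hence (a) fails with probability at most $(\ell qN)^2e^{-\ell/8}$. Since $\ell\ge128\ln(2qN)>266$, we have $(qN)^2\le e^{\ell/64}$ and $\ell^2\le e^{\ell/16}$. So this probability is less than $\frac12$.

Now fix a sequence of facets. Each $g_{F_j}(\sigma_j)$ lies in $[0,R]$ and has mean $1$. So an index is bad with probability at most $qNe^{-2\delta^2\ell}\le e^{-\delta^2\ell}$, and these events are independent for different indices. There are at most $q^\ell$ sequences of facets and $2^\ell$ sets of indices. Hence (b) fails with probability at most
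$$(2q)^\ell e^{-\delta^3\ell^2}\le(2q)^{-\ell}<\tfrac12 .$$
This proves the claim.

Fix such sites. Let $\rho=(1-3\epsilon)\ell$, and obtain $\tau_v\in\mathbb Z^d$ by rounding each coordinate of $\rho(v-o)$ to a nearest integer. For a site $\sigma$ of type $(i,v)$, let
$$E_\sigma=\{x\in X^\ell\mid x_j=\sigma_j\ \ \forall j\ne i\},$$
and let $E'_\sigma$ be obtained from $E_\sigma$ by adding $\tau_v$ to block $i$. Define
$$Z=\Big(X^\ell\setminus\bigcup_\sigma E_\sigma\Big)\cup\bigcup_\sigma E'_\sigma .$$
By (a), the sets $E_\sigma$ are pairwise disjoint, and so are the sets $E'_\sigma$. Also $E'_\sigma\cap X^\ell\subseteq E_\sigma$. Therefore $|Z|=N^\ell$.

*Claim 2: $Z$ is an empty configuration.*

Let $Y\subseteq Z$ carry an integer point $y$. Since $X$ is an empty configuration,
$$\text{if } x_j\in X \text{ for all } x\in Y,\ \text{ then } x_j=y_j \text{ for all } x\in Y. \tag{1}$$
As $Q$ is lattice-free, for each $j$ there is a facet $F_j$ with $g_{F_j}(y_j)\le0$. Let $I$ be the set of bad indices for this sequence, and put
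$$G(x)=\sum_{j\notin I}g_{F_j}(x_j).$$
Then $G(y)\le0$.

For $z\in X$, every facet $F$ and every vertex $v$,
$$g_F(z+\tau_v)\ \ge\ g_F(z)+\rho\,(g_F(v)-1)-R/2\ \ge\ -\rho-R/2 .$$
So if $x\in E'_\sigma$, where $\sigma$ has type $(i,v)$ with $i\notin I$, then
$$G(x)>(1-\epsilon)\ell-R(|I|+1)-\rho-R/2>\epsilon\ell-3R/2>0 .$$
Every other point of $Z$ has all its blocks outside $I$ in $X$, and so satisfies $G\ge0$. Since $G(y)\le0$, the set $Y$ contains only points of this second kind. By (1), they all agree with $y$ outside $I$.

If $Y$ meets no set $E'_\sigma$, then (1) applies to every block and $Y=\{y\}$. Otherwise let $Y$ meet $E'_\sigma$, where $\sigma$ has type $(i,v)$ with $i\in I$. Then $\sigma$ agrees with $y$ outside $I$. Since $|I|<\ell/4$, property (a) shows that there is only one such site. So (1) applies to every block $j\ne i$, and all points of $Y$ agree with $\sigma$ in these blocks. As $E_\sigma$ was removed, $Y\subseteq E'_\sigma$. This set is an integer translate of a copy of $X$, so $Y$ is a singleton.

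*Claim 3: $w(Z)\ge(1-4\epsilon)\,\ell\,w(Q)$.*

Average all the points of the $N$ sets $E'_\sigma$ of type $(i,v)$. The result has $o+\tau_v$ in block $i$ and $o$ in every other block. So for an integer direction $u$ with $u_i\ne0$,
$$w(Z,u)\ \ge\ \max_{v,v'}u_i^T(\tau_v-\tau_{v'})\ \ge\ \rho\,w(Q,u_i)-\|u_i\|_1 .$$
The bound on the gradients gives $o+\frac1R[-1,1]^d\subseteq Q$, and hence $\|u_i\|_1\le\frac R2\,w(Q,u_i)$. Finally, $\rho-R/2\ge(1-4\epsilon)\ell$. $\square$

**Corollary 4.1** *Fix $Q$ and $X$ as in Theorem 4.1. As $m\to\infty$, there are empty configurations in $\mathbb Z^m$ of width at least $(1-o(1))\,m\,w(Q)/d$. They can be chosen complete if $X$ is complete.*

**Proof:** For fixed $\epsilon$ and large $m$, apply Theorem 4.1 with $\ell=\lfloor m/d\rfloor$. Since $N^\ell\ge d\ell+2$ for large $\ell$, Lemma 2.1 can then be applied $m-d\ell$ times. Both steps preserve completeness. $\square$

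Let $\omega_e(m)$ and $\omega_c(m)$ be the largest widths of an empty and of a complete configuration in $\mathbb Z^m$. Let $\operatorname{Flt}_c(d)$ be the supremum of the widths of maximal lattice-free polytopes in $\mathbb R^d$ with $2^d$ facets.

**Corollary 4.2 (Limiting Width)** *With the value $+\infty$ allowed,*
$$\lim_{m\to\infty}\frac{\omega_c(m)}m=\sup_d\frac{\operatorname{Flt}_c(d)}d,\qquad\lim_{m\to\infty}\frac{\omega_e(m)}m=\sup_d\frac{\operatorname{Flt}(d)}d .$$

**Proof:** Proposition 2.1 gives $\omega_c(m)\le\operatorname{Flt}_c(m)$. Empty polytopes are lattice-free, so $\omega_e(m)\le\operatorname{Flt}(m)$.

Every full-dimensional lattice-free convex set lies in a maximal one, and $w(Q\times\mathbb R^r)=w(Q)$. So both suprema may be taken over maximal lattice-free polytopes $Q$. For such a $Q$, form $X$ by choosing one integer point in the relative interior of each facet. A subset of $X$ with at least two elements carries only interior points of $Q$. Hence $X$ is an empty configuration with interior centroid, and it is complete when $Q$ has $2^d$ facets. Corollary 4.1 gives the reverse inequalities. $\square$

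## 5 Contact Sets Wider than their Dimension

This section is devoted to the following theorem.

**Theorem 5.1 (Width at and near the Bound)** *Let $0<\epsilon<1$. For all sufficiently large $m$:*

1. *There is a complete configuration in $\mathbb Z^m$ of width at least $\big(\frac{1+\sqrt2}2-\epsilon\big)m$. It is a contact set for every order $0\le t\le2^m-m-1$.*
2. *There is an empty configuration in $\mathbb Z^m$ with at least $(1-\epsilon)2^m$ points and width at least $(2-\epsilon)m$.*

Part (2.) can also be read in terms of $S$-free sets. Take $S$ to be the configuration, and define $K$ by one inequality exposing each of its points. Then $K$ is maximal $S$-free with at least $(1-\epsilon)2^m$ facets, and $w(K\cap S)\ge(2-\epsilon)m$.

By Section 4, it suffices to find wide lattice-free polytopes that contain large empty configurations. We describe the polytopes in Section 5.1 and the configurations in Sections 5.2 and 5.3.

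### 5.1 A Family of Lattice-free Simplices

We use a truncated version of the cyclically symmetric simplices of Mayrhofer et al. [12]. The truncation costs some width, but it places many integer points on the boundary.

**Construction 5.1 (The Simplex $Q(n,s,\beta)$)** *Let $2\le s<n$ be integers, and let $0<\beta<1$.*

1. *Identify $\mathbb R^{n-1}$ with the set of sequences $(\theta_j)_{j\in\mathbb Z}$ satisfying $\theta_1=0$ and $\theta_{j+n}=\theta_j+1$, using the coordinates $\theta_2,\dots,\theta_n$.*
2. *Put $p_i=(1-\beta)\beta^{i-1}$ for $1\le i<s$, and $p_s=\beta^{s-1}$. These weights are positive and sum to $1$.*
3. *Define*
$$\lambda_j(\theta)=\sum_{i=1}^sp_i\,(1+\theta_j-\theta_{j+i}),\qquad Q(n,s,\beta)=\{\theta\mid\lambda_j(\theta)\ge0,\ 1\le j\le n\}.$$

Note that $\lambda_{j+n}=\lambda_j$. Call an integer sequence *$s$-slow* if $\theta_{j+i}\le\theta_j+1$ for all $1\le j\le n$ and $1\le i\le s$. Every $s$-slow sequence belongs to $Q(n,s,\beta)$.

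**Proposition 5.1** *$Q(n,s,\beta)$ is a full-dimensional lattice-free simplex of width at least*
$$(n-s)\,\frac{1+\beta}{1+\beta^s}.$$

**Proof:** Write $Q=Q(n,s,\beta)$.

*Claim 1: $Q$ is a simplex.* Since $\sum_{j=1}^n(\theta_{j+i}-\theta_j)=i$, we have $\sum_{j=1}^n\lambda_j=n-\mu$, where $\mu=\sum_iip_i\le s$.

Suppose that two sequences have the same values $\lambda_j$. Their difference $\phi$ is periodic and satisfies $\phi_j=\sum_ip_i\phi_{j+i}$. A maximum of $\phi$ at $j$ forces a maximum at $j+1$, so $\phi$ is constant. As $\phi_1=0$, it vanishes. Thus $(\lambda_1,\dots,\lambda_n)$ is an affine bijection onto the hyperplane $\sum_j\lambda_j=n-\mu$, and $Q$ corresponds to the nonnegative part of that hyperplane.

*Claim 2: $Q$ is lattice-free.* Given an integer sequence, take the largest $j\in\mathbb Z$ with $\theta_j\le0$. Then $\theta_{j+i}\ge\theta_j+1$ for all $i\ge1$, so $\lambda_j(\theta)\le0$.

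*Claim 3: The bound on the width holds.* Let $\sum_{j=2}^nu_j\theta_j$ be a nonzero integer linear form. Put $u_1=-\sum_{j=2}^nu_j$. By Claim 1, the form equals $\sum_{j=1}^nh_j\lambda_j$ for some real numbers $h_j$. Its width on $Q$ is $(n-\mu)D$, where $D=\max_jh_j-\min_jh_j$.

Extend $u$ and $h$ periodically. Comparing coefficients gives
$$u_j=h_j-\sum_{i=1}^sp_ih_{j-i}$$
for $2\le j\le n$. This also holds for $j=1$, since both sides sum to zero over a period. With $H_j=\sum_{i=1}^s\beta^{i-1}h_{j-i}$, it reads
$$h_j=u_j+(1-\beta)H_j+\beta^sh_{j-s}. \tag{2}$$
Since $H_{j+1}=h_j+\beta H_j-\beta^sh_{j-s}$, equation (2) gives $H_{j+1}=H_j+u_j$.

The periodic sequence $u$ has entries of both signs. Choose $j<j'$ with $u_j>0>u_{j'}$ and only zeros in between. Then $H_{j'}=H_j+u_j$, and (2) yields
$$D\ \ge\ h_j-h_{j'}=\beta u_j-u_{j'}+\beta^s(h_{j-s}-h_{j'-s})\ \ge\ \beta+1-\beta^sD .$$
Hence $D\ge(1+\beta)/(1+\beta^s)$. $\square$

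### 5.2 A Complete Configuration of 2-slow Sequences

**Proposition 5.2** *If $n\ge4$ is even, then there is a complete configuration in $\mathbb Z^{n-1}$ consisting of $2$-slow sequences.*

**Proof:** For $1\le r\le n-1$, let $X^r$ be the set of integer sequences satisfying

- (i) $\theta_{j+2}=\theta_j$ for $1\le j<r$, and $\theta_{r+2}=\theta_r+1$;
- (ii) $\theta_{r+1}-\theta_r\in\{0,1\}$;
- (iii) $\theta_j-\theta_{r+1}\in\{0,1\}$ for $r+3\le j\le n$.

These sets are disjoint by (i). Let $X$ be their union.

*Claim 1: $|X|=2^{n-1}$.* For $r\le n-2$, conditions (i) and (ii) leave two choices for $\theta_1,\dots,\theta_{r+2}$, so $|X^r|=2^{n-r-1}$. For $r=n-1$, the last equation in (i) follows from the others. Indeed, $n$ is even, so they give $\theta_{n-1}=\theta_1$. Thus $|X^{n-1}|=2$, and the sizes add up to $2^{n-1}$.

*Claim 2: Every $\theta\in X^r$ is $2$-slow.* Let $a=\theta_{r+1}$. By (i) and (ii), the terms $\theta_1,\dots,\theta_{r+1}$ lie in $\{a-1,a\}$. The terms $\theta_{r+1},\dots,\theta_{n+2}$ lie in $\{a,a+1\}$. This follows from (iii) and the equations $\theta_{r+2}=\theta_r+1$, $\theta_{n+1}=\theta_1+1$ and $\theta_{n+2}=\theta_2+1$.

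For $1\le j\le n$ with $j\ne r$, the terms $\theta_j,\theta_{j+1},\theta_{j+2}$ all lie in one of these two stretches, so the required inequalities hold. For $j=r$ they follow from (i) and (ii).

*Claim 3: $X$ is an empty configuration.* Let $Y\subseteq X$ carry an integer point, and let $r$ be the smallest index with $Y\cap X^r\neq\emptyset$. The function $\theta_{r+2}-\theta_r$ equals $1$ on $X^r$ and $0$ on every later $X^{r'}$. By Observation 2.1(2.), $Y\subseteq X^r$. The same observation shows that the functions in (ii) and (iii) are constant on $Y$. Their values determine a point of $X^r$, so $Y$ is a singleton. $\square$

**Proof of (1.) of Theorem 5.1:** Take $s=2$ and $\beta=\sqrt2-1$, so that
$$\frac{1+\beta}{1+\beta^2}=\frac{1+\sqrt2}2 .$$
For even $n\ge4$, the simplex $Q(n,2,\beta)$ contains a complete configuration by Proposition 5.2. This configuration is full-dimensional, so its centroid is interior to the simplex. Proposition 5.1 and Corollary 4.1 give complete configurations in $\mathbb Z^m$ of width at least
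$$(1-o(1))\,\frac{n-2}{n-1}\cdot\frac{1+\sqrt2}2\,m .$$
Choose $n$ large, and then $m$ large. The statement about orders follows from Proposition 2.1. $\square$

### 5.3 A Nearly Complete Configuration of $s$-slow Sequences

**Proposition 5.3** *Let $\gamma=(1-2^{-s})^{\lfloor(n-1)/s\rfloor}$, and suppose that $\gamma\le\frac14$. Then $Q(n,s,\beta)$ contains an empty configuration $X$ with $|X|\ge(1-\gamma)2^{n-1}$ for which the hypotheses on $Q$ and $X$ in Theorem 4.1 hold with $q=n$ and $R=9/(1-\beta)$.*

**Proof:** Consider the binary words $(z_2,\dots,z_n)$ that contain $s$ consecutive ones. Examining $\lfloor(n-1)/s\rfloor$ disjoint intervals of length $s$ shows that there are at least $(1-\gamma)2^{n-1}$ of them. For such a word, let $r$ be the first position at which $s$ consecutive ones have been completed. Set
$$\theta_j=z_j\quad(2\le j\le r),\qquad\theta_j=z_j+1\quad(r<j\le n).$$
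Distinct words give distinct sequences. Let $X$ be the set of these sequences.

*Claim 1: $X$ is an empty configuration.* Once $\theta_2,\dots,\theta_{j-1}$ are known, $\theta_j$ is confined to two consecutive integers. Apply Observation 2.1(2.) to the coordinates in order.

*Claim 2: Every $\theta\in X$ is $s$-slow.* Since $r>s$, the terms $\theta_1,\dots,\theta_{n+s}$ all lie in $\{0,1,2\}$. So only the indices $j\le n$ with $\theta_j=0$ need to be checked. Such an index precedes the run of ones ending at $r$. Hence $j+s\le r$, and $\theta_{j+1},\dots,\theta_{j+s}\le1$.

*Claim 3: The centroid $o$ of $X$ satisfies $\lambda_j(o)\ge(1-\beta)/3$ for every $j$.* On $X$, every term in the sum defining $\lambda_j$ is nonnegative. So $\lambda_j(\theta)\ge p_1=1-\beta$ unless $\theta_{j+1}=\theta_j+1$. By Observation 2.1(3.), this equation holds for at most $2^{n-2}\le\frac23|X|$ points of $X$. The claim follows.

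Thus $o$ is interior to the simplex, and the facet functions of Theorem 4.1 are $\lambda_j/\lambda_j(o)$. Finally, $\lambda_j\le3$ on $X$ and $\|\nabla\lambda_j\|_1\le2$, which gives the value of $R$. $\square$

**Proof of (2.) of Theorem 5.1:** Put $\eta=\epsilon/10$. Fix $\beta$, and then $s$, so that $(1+\beta)/(1+\beta^s)\ge2-\eta$. For large $m$, let
$$d=n-1=\lfloor m^{1/3}\rfloor,\qquad\ell=\lfloor m/d\rfloor\ge d^2 .$$
Take $X$ from Proposition 5.3. The number $R$ does not depend on $m$, and $\ln(2n|X|)=O(d)$. So Theorem 4.1 applies with parameter $\eta$ once $m$ is large.

After padding by Lemma 2.1, we obtain an empty configuration in $\mathbb Z^m$ with at least
$$(1-\gamma)^\ell\,2^m\ge(1-\ell\gamma)\,2^m$$
points. Its width is at least
$$(1-4\eta)(2-\eta)\,\ell\,(n-s)\ge(2-9\eta)\,\ell\,(n-s).$$
As $m\to\infty$, we have $\ell(n-s)/m\to1$. Also $\ell\gamma\to0$, because $\gamma$ decreases exponentially in $d$. The result follows. $\square$

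## 6 Concluding Remarks

The largest width of a contact set is $1$ for $m\le3$ and at least $m-2$ for $m\ge4$. Asymptotically it satisfies
$$\Big(\frac{1+\sqrt2}2-o(1)\Big)m\ \le\ \omega_c(m)\ \le\ \operatorname{Flt}(m)=O(m\log^3m).$$

We do not know whether the constant $2$ can be reached with exactly $2^m$ points. Increasing $s$ in Construction 5.1 does not achieve it. By the proof of Claim 2 in Proposition 5.1, every integer point of $Q(n,s,\beta)$ has $s$ consecutive equal terms. For $s\ge3$, this excludes any class modulo $2$ in which at most one of the $n$ differences $\theta_{j+1}-\theta_j$ is even, and such a class exists for every $n$.

More generally, it is open whether the two limits in Corollary 4.2 coincide. If they do, then attaining the facet bound places no asymptotic restriction on width beyond that of the flatness theorem.
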